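# A short proof of the sharp minimax bounds for the noise level in a semiparametric convolution model

Claude

*Autonomous unpublished manuscript*

We study the estimation of the scale of an exponentially smooth noise added to a signal whose Fourier transform is bounded from below. We give a short and self-contained proof of the minimax bounds of Butucea and Matias (2005), treating exponential and polynomial decay together. The least favourable density is obtained by holding the characteristic function of the noise constant beyond a cut-off. One elementary inequality then gives both the positivity of this density and the closeness of the likelihoods. We also show that the published upper and lower bounds refer to two different readings of the class of signals. When the constants defining the class are fixed, the exact value of the normalized minimax risk is $1/4$.

*Keywords:* deconvolution; exact constant; minimax estimation; noise level; stable laws; two-point method

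## 1. Introduction

Suppose that we observe
$$Y_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where all the variables $X_i$ and $\varepsilon_i$ are independent. The $X_i$ have an unknown density $f$ with Fourier transform $\Phi(u)=\int e^{iux}f(x)\,dx$, and the noise level $\sigma>0$ is to be estimated. The $\varepsilon_i$ have a known common law, whose characteristic function satisfies
$$be^{-|u|^s}\le|\Phi^\varepsilon(u)|\le Be^{-|u|^s}\qquad\text{for large }|u|, \tag{1}$$
with $b,B,s>0$.

When $\sigma$ is known, optimal rates for recovering $f$ go back to Carroll and Hall (1988) and Fan (1991). Gaussian noise of unknown variance was studied by Matias (2002) and Meister (2006); see also Kim and Sen (2026) for a recent logarithmic rate for a Gaussian scale. Butucea, Matias and Pouet (2008) allow the index $s$ to be unknown. Our subject is the main result of Butucea and Matias (2005), hereafter BM, which bounds the minimax risk for $\sigma$ with explicit constants. We do not discuss their results on the estimation of $f$.

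The signal is required to be rougher than the noise, in the sense that
$$|\Phi(u)|\ge c\,e^{-\omega(|u|)}\qquad\text{for }|u|\ge u_*, \tag{2}$$
where $c,u_*>0$ and $\omega$ has one of the following forms.

***Assumption A.*** *$\omega(u)=\alpha u^r$, with known $\alpha>0$ and $0<r<s$.*

***Assumption B.*** *$\omega(u)=\beta\log u$, with known $\beta>1$. In this case we set $r=0$.*

As in BM, the lower bounds need one more hypothesis.

***Assumption S.*** *The noise is stable with index $s\in(0,2]$ and scale $1$. Its skewness and location are arbitrary.*

Let $\mathcal F(c,u_*)$ be the set of densities satisfying (2), and let $\mathcal F$ be the union of these sets over all $c$ and $u_*$. BM use one symbol for both, but their upper bound is derived on $\mathcal F(c,u_*)$ and their lower bound on $\mathcal F$. We prove both bounds, show that neither holds on the other class, and find the exact constant on $\mathcal F(c,u_*)$. To our knowledge, the last two points are new.

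The difficult part is the lower bound. BM construct their alternative with a smooth flat-top kernel. They prove its positivity separately on compact sets and at infinity, using the strict positivity, unimodality and tail expansions of stable densities. They then split the $\chi^2$-distance into two regions, and Assumption B requires a second construction based on Bessel function identities. None of this is needed here. Under both assumptions our alternative is, up to scale, the density with Fourier transform
$$(1+|u|)^{-\gamma}\,\Phi^\varepsilon([u]_T),\qquad [u]_T=\max\{-T,\min(u,T)\},$$
and the only analytic tool is integration by parts.

Several ingredients are borrowed. We keep the estimator of BM and their general plan, which is the two-point method of Le Cam (1973) applied to models whose characteristic functions agree at low frequencies. Dominating a perturbation by a heavy-tailed density is classical; see Fan (1991) and BM. Cai and Jin (2010) use a construction with heavy tails in both space and frequency. Jacod and Reiss (2014) alter a Gaussian exponent beyond a cut-off, and they analyse the logarithm of the empirical characteristic function much as we do in Section 3.

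The results are stated in Section 2. Upper bounds are proved in Section 3 and lower bounds in Section 4.

## 2. Estimation of the noise level

### 2.1. The estimator

Fix $0<\delta<\sigma_0$ and put $\mathcal V=(\sigma_0-\delta,\sigma_0+\delta)$. The observations have characteristic function $\Phi^Y(u)=\Phi(u)\Phi^\varepsilon(\sigma u)$, with empirical version $\hat\Phi_n^Y(u)=n^{-1}\sum_k e^{iuY_k}$. Let
$$u_n=(\sigma_0+2\delta)^{-1}\left(\tfrac12\log n\right)^{1/s}.$$
BM define $\hat\sigma_n$ as the infimum of all $\tau>0$ such that $|\hat\Phi^Y_n(u_n)|e^{(\tau u_n)^s}\ge1$. Equivalently,
$$\hat\sigma_n^{\,s}=-u_n^{-s}\log|\hat\Phi_n^Y(u_n)|. \tag{3}$$

Their rates under Assumptions A and B are, respectively,
$$v_n=\frac{\alpha}{s\sigma_0^{r-1}}\left(\frac{\log n}{2}\right)^{r/s-1}\qquad\text{and}\qquad v_n=\frac{2\beta\sigma_0}{s^2}\,\frac{\log\log n}{\log n}.$$
Both come from the function $\rho(u)=\omega(u)/u^s$, which eventually decreases to $0$. Indeed, for fixed $\tau>0$, substitution gives
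$$\rho\left(\tau^{-1}(\tfrac12\log n)^{1/s}\right)\sim s\sigma_0^{s-1}(\tau/\sigma_0)^{s-r}\,v_n. \tag{4}$$

### 2.2. Risk bounds and optimality

For an estimator $\tilde\sigma_n$ and a set $\mathcal G$ of densities, write
$$R_{n,\delta}(\tilde\sigma_n,\mathcal G)=\sup_{\sigma\in\mathcal V}\ \sup_{f\in\mathcal G}\ v_n^{-2}\,\mathbb E_{\sigma,f}|\tilde\sigma_n-\sigma|^2 .$$
The infima below are over all estimators.

**Theorem 1.** *Let $\sigma_0>0$ and let Assumption A or B hold. For all $c,u_*>0$,*
$$\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ R_{n,\delta}(\hat\sigma_n,\mathcal F(c,u_*))\le1. \tag{5}$$
*If Assumption S also holds, then for every $\delta\in(0,\sigma_0)$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma_n}\ R_{n,\delta}(\tilde\sigma_n,\mathcal F)=+\infty. \tag{6}$$
*Moreover, (6) remains true if one of the constants $c,u_*$ is fixed and only the other may depend on $f$.*

This contains Theorems 1 and 2 of BM, where the left-hand side of (6) is bounded below, as $\delta\to0$, by $1$ under Assumption A and by $\{1-|s-1|/(2\beta)\}^2$ under Assumption B. The next theorem gives matching bounds on a single class.

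**Theorem 2.** *Let $\sigma_0>0$, let Assumption A or B hold, and suppose that $\mathcal F(c,u_*)$ is not empty. Then*
$$\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ R_{n,\delta}(\hat\sigma_n-v_n/2,\ \mathcal F(c,u_*))\le\tfrac14. \tag{7}$$
*If Assumption S also holds, then*
$$\liminf_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\tilde\sigma_n}\ R_{n,\delta}(\tilde\sigma_n,\mathcal F(c,u_*))\ge\tfrac14. \tag{8}$$

The two classes in Theorem 1 are those on which the arguments of BM operate. Their upper bound applies (2) at $u_n$ with the same constant for all $f$. The alternative in their lower bound, given by their equations (23) and (27), has $-\log|\Phi(M)|$ close to $3\alpha M^r$ along a sequence $M\to\infty$. It therefore lies in $\mathcal F$ but eventually leaves each $\mathcal F(c,u_*)$.

The distinction cannot be removed. By (6), the bound (5) is false on $\mathcal F$. By (7), the lower bounds of BM, which both exceed $1/4$, are false on $\mathcal F(c,u_*)$. The reason is that $\hat\sigma_n$ errs, to first order, in one direction only, so that recentring halves its worst error.

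## 3. Proofs: upper bounds

In this section $\delta$ is fixed, and all estimates are uniform over $\sigma\in\mathcal V$ and $f\in\mathcal F(c,u_*)$. The following lemma is needed only because the estimator (3) is not truncated.

**Lemma 1.** *We have $\mathbb E\hat\sigma_n^4=O(1)$ as $n\to\infty$.*

***Proof.*** The law of $e^{iu_nY_1}$ on the unit circle has Fourier coefficients $\Phi^Y(ju_n)$, $j\in\mathbb Z$. By (1), $\sum_{j\ne0}|\Phi^Y(ju_n)|\le1$ for large $n$, so this law has density at most $1/\pi$ with respect to arc length. Given $Y_2,\dots,Y_n$, the event $|\hat\Phi_n^Y(u_n)|\le t$ confines $e^{iu_nY_1}$ to a disc of radius $nt$, hence to an arc of length at most $2\pi nt$. Its probability is thus at most $2nt$. By (3),
$$\mathbb P\{(u_n\hat\sigma_n)^s\ge\log(2n)+x\}\le e^{-x},\qquad x\ge0.$$
Hence $\mathbb E(u_n\hat\sigma_n)^4=O((\log n)^{4/s})=O(u_n^4)$. □

***Proof of Theorems 1 and 2 (upper bounds).*** By (1), (2) and $|\Phi|\le1$, there is a number $\theta=\theta(n,f)\in[0,1]$ such that
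$$-\log|\Phi^Y(u_n)|=(\sigma u_n)^s+\theta\,\omega(u_n)+O(1). \tag{9}$$
Since $\sigma<\sigma_0+\delta$ and $\omega(u_n)=o(\log n)$, this gives $n|\Phi^Y(u_n)|^2\ge n^{\eta}$ for some $\eta>0$ and all large $n$. The variance of $\hat\Phi_n^Y(u_n)$ is at most $1/n$. By Chebyshev's inequality, the event
$$\Omega_n=\left\{|\hat\Phi_n^Y(u_n)-\Phi^Y(u_n)|\le\tfrac12|\Phi^Y(u_n)|\right\}$$
has probability at least $1-4n^{-\eta}$. By Lemma 1 and the Cauchy–Schwarz inequality, its complement contributes $O(n^{-\eta/2})=o(v_n^2)$ to the mean squared error of either estimator.

On $\Omega_n$, equation (9) also holds with $\hat\Phi^Y_n$ in place of $\Phi^Y$. As $\omega(u_n)\to\infty$, it reads $\hat\sigma_n^s=\sigma^s+(\theta+o(1))\rho(u_n)$. Taking $s$th roots and using (4), we obtain
$$\frac{\hat\sigma_n-\sigma}{v_n}=\theta\left(\frac{\sigma_0}{\sigma}\right)^{s-1}\left(1+\frac{2\delta}{\sigma_0}\right)^{s-r}+o(1).$$
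Let $K_\delta\ge1$ be the supremum over $\sigma\in\mathcal V$ of the coefficient of $\theta$. Up to $o(1)$, the right-hand side lies in $[0,K_\delta]$. The upper limits in $n$ in (5) and (7) are therefore at most $K_\delta^2$ and $(K_\delta-\frac12)^2$. Finally, $K_\delta\to1$ as $\delta\to0$. □

## 4. Proofs: lower bounds

Assumption S is now in force. The letter $C$ denotes positive constants that do not depend on $n$ or on the parameters $T$ and $a$ introduced below.

### 4.1. Prerequisites

For $u>0$, a stable characteristic function of scale $1$ equals $\exp(-u^s+i\mu u+i\lambda u^s)$ if $s\ne1$, and $\exp(-u+i\mu u+i\lambda u\log u)$ if $s=1$, with real constants $\mu,\lambda$ (Zolotarev 1986). We use two immediate consequences. First,
$$|(\Phi^\varepsilon)^{(j)}(u)|\le Cu^2e^{-u^s},\qquad u\ge1,\quad j=0,1,2. \tag{10}$$
Second, if $a>0$ and $\sigma_1^s=\sigma_0^s+a^s$, there is a real number $m$ such that
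$$\Phi^\varepsilon(au)\,\Phi^\varepsilon(\sigma_0u)=e^{imu}\,\Phi^\varepsilon(\sigma_1u),\qquad u\in\mathbb R. \tag{11}$$

Fix $\gamma>1$, with $\gamma<\beta$ under Assumption B. Let $Z$ be a symmetric Cauchy variable whose scale $G$ is random, with the Gamma$(\gamma,1)$ law. Its characteristic function is
$$\Psi(u)=\mathbb Ee^{-G|u|}=(1+|u|)^{-\gamma}.$$
If $W$ is independent of $(G,Z)$ and $0<a\le1$, then the density of $aZ+W$ at $x$ is
$$\mathbb E\,\frac{aG}{\pi\{a^2G^2+(x-W)^2\}}\ \ge\ \frac{a}{1+x^2}\ \mathbb E\,\frac{G}{\pi(1+G^2+W^2)}, \tag{12}$$
because $(x-W)^2\le(1+x^2)(1+W^2)$. The next lemma bounds perturbations on the same scale.

**Lemma 2.** *Let $T>0$ and let $D$ be continuous on $\mathbb R$, zero on $[-T,T]$, and such that $D(-u)=\overline{D(u)}$. Suppose that its restriction to $[T,\infty)$ is of class $\mathcal C^2$, with $D$, $D'$ and $D''$ integrable. Then $D$ is the Fourier transform of a real function $d$ satisfying*
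$$|d(x)|\le\frac1{1+x^2}\int_T^\infty(|D|+|D''|).$$

***Proof.*** The inverse transform of $D$ is $d=\pi^{-1}\operatorname{Re}I$, where $I(x)=\int_T^\infty e^{-iux}D(u)\,du$. Both $D$ and $D'$ vanish at infinity, $D(T)=0$, and $D'(T+)=-\int_T^\infty D''$. Two integrations by parts therefore give
$$x^2I(x)=\int_T^\infty(e^{-iTx}-e^{-iux})D''(u)\,du.$$
Thus $(1+x^2)|I(x)|\le\int_T^\infty(|D|+2|D''|)$, which implies the bound. In particular $d$ is integrable, and its transform is $D$ by Fourier inversion. □

### 4.2. Construction

**Lemma 3.** *For all large $T$, the function $\Psi_T(u)=\Psi(u)\Phi^\varepsilon([u]_T)$ is the Fourier transform of a probability density.*

For symmetric noise with $s\le1$, this also follows from the convexity criterion of Pólya (1949).

***Proof.*** Let $T\ge1$ and $D=\Psi_T-\Psi\Phi^\varepsilon$. This function vanishes on $[-T,T]$ and equals $\Psi(u)\{\Phi^\varepsilon(T)-\Phi^\varepsilon(u)\}$ for $u\ge T$. By (10),
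$$|D^{(j)}(u)|\le Cu^{-\gamma},\qquad u\ge T,\quad j=0,1,2. \tag{13}$$
Lemma 2 gives $|d(x)|\le CT^{1-\gamma}/(1+x^2)$. By (12), the density $q$ of $Z+\varepsilon$ is at least $C^{-1}/(1+x^2)$. Hence $q+d\ge0$ for large $T$. The transform of $q+d$ is $\Psi_T$, and its integral is $\Psi_T(0)=1$. □

Put
$$M=(\sigma_0-\delta)^{-1}\left(\tfrac12\log n\right)^{1/s},$$
and let $a=a_n\in(0,1]$ be any sequence such that $T=aM\to\infty$. Let $\sigma_1=(\sigma_0^s+a^s)^{1/s}$ and take $m$ from (11). For large $n$ we define two models $(\sigma_0,f_0)$ and $(\sigma_1,f_1)$, in which the signal densities have Fourier transforms
$$\Phi_0(u)=\Psi_T(au),\qquad \Phi_1(u)=e^{imu}\Psi(au).$$
Their moduli are explicit:
$$|\Phi_1(u)|\ \ge\ |\Phi_0(u)|=(1+a|u|)^{-\gamma}\exp\{-a^s\min(|u|,M)^s\}. \tag{14}$$

**Proposition 1.** *As $n\to\infty$,*
$$\inf_{\tilde\sigma_n}\ \max_{j=0,1}\ \mathbb E_{\sigma_j,f_j}|\tilde\sigma_n-\sigma_j|^2\ge\left(\tfrac14-o(1)\right)(\sigma_1-\sigma_0)^2.$$

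***Proof.*** Let $p_j$ be the density of one observation in model $j$. By (11), $p_1$ is the density of $aZ+a\varepsilon+\sigma_0\varepsilon'$, where the three terms are independent and $\varepsilon'$ is a copy of $\varepsilon$. Since $|a\varepsilon+\sigma_0\varepsilon'|\le|\varepsilon|+\sigma_0|\varepsilon'|$, inequality (12) yields
$$p_1(x)\ge \frac{a}{C(1+x^2)}.$$

The transform of $p_0-p_1$ is $D(au)\Phi^\varepsilon(\sigma_0u)$, with $D$ as in the proof of Lemma 3. It vanishes on $[-M,M]$. By (10) and (13), this function and its first two derivatives are bounded by $Cu^2e^{-(\sigma_0u)^s}$ for $u\ge M$. Lemma 2 gives
$$(1+x^2)|p_0(x)-p_1(x)|\le C\int_M^\infty u^2e^{-(\sigma_0u)^s}du\le Ce^{-(\sigma_0-\delta/2)^sM^s}=Cn^{-1/2-\eta}$$
for some $\eta>0$. As $1/a\le M$ for large $n$, it follows that $\sup_x|p_0(x)/p_1(x)-1|=o(n^{-1/2})$.

The densities $P_j=p_j^{\otimes n}$ of the whole sample therefore satisfy
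$$\left(\int|P_0-P_1|\right)^2\le\int\frac{(P_0-P_1)^2}{P_1}=\left(1+\int\frac{(p_0-p_1)^2}{p_1}\right)^n-1\longrightarrow0,$$
so that $\int\min(P_0,P_1)\to1$. For any estimator, the sum of the two risks is at least
$$\int\{(\tilde\sigma_n-\sigma_0)^2+(\tilde\sigma_n-\sigma_1)^2\}\min(P_0,P_1)\ge\frac{(\sigma_1-\sigma_0)^2}{2}\int\min(P_0,P_1).$$
The larger risk is at least half of this sum. □

It remains to choose $a$ so that both densities belong to the class under consideration.

### 4.3. Densities in the class $\mathcal F$

***Proof of Theorem 1 (lower bound).*** Take $a\in(0,1]$ independent of $n$ and small enough that $\sigma_1\in\mathcal V$. For each large $n$ and $j=0,1$, the function $|\Phi_j(u)|e^{\omega(u)}$ is continuous and positive on $(0,\infty)$. By (14) and the choice of $\gamma$, it tends to infinity with $u$. Thus $f_0$ and $f_1$ satisfy (2) for any given $c$ with a suitable $u_*$, and for any given $u_*$ with a suitable $c$. By Proposition 1, the minimax mean squared error stays bounded away from zero. Since $v_n\to0$, this proves (6). □

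### 4.4. Densities in the class $\mathcal F(c,u_*)$

***Proof of Theorem 2 (lower bound).*** Put $\ell(u)=\omega(u)-\log c$. The class is not empty and every density has $|\Phi(u_*)|<1$, so the increasing function $\ell$ is positive on $[u_*,\infty)$. Let $h(v)=v^s+\gamma\log(1+v)$, an increasing bijection of $[0,\infty)$, and choose
$$a=\min_{u_*\le u\le M}g(u),\qquad g(u)=\frac{h^{-1}(\ell(u))}{u}.$$

The function $g$ is continuous and positive. Since $h(v)\sim v^s$ at infinity, we have $g(u)^s\sim\rho(u)\to0$. The point where the minimum is attained therefore tends to infinity with $M$. As $\rho$ is eventually decreasing, it follows that
$$a^s\sim\rho(M). \tag{15}$$
In particular $a\to0$ and $T^s\sim\omega(M)\to\infty$. So Section 4.2 applies, and $\sigma_1\in\mathcal V$ for large $n$.

By (14), both densities belong to $\mathcal F(c,u_*)$ as soon as $-\log|\Phi_0|\le\ell$ on $[u_*,\infty)$. On $[u_*,M]$ this inequality says $h(au)\le\ell(u)$, which holds by the definition of $a$. It persists beyond $M$ for large $n$, because there the derivative of $-\log|\Phi_0|$ is
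$$\frac{\gamma a}{1+au}\le\frac\gamma u\le\ell'(u).$$

Finally, (15) and (4) give
$$\sigma_1-\sigma_0\sim\frac{a^s}{s\sigma_0^{s-1}}\sim\left(1-\frac\delta{\sigma_0}\right)^{s-r}v_n.$$
By Proposition 1, the lower limit in $n$ in (8) is at least $\frac14(1-\delta/\sigma_0)^{2(s-r)}$. Letting $\delta\to0$ completes the proof. □
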